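# Persistently Optimal Policies in Stochastic Dynamic Programming When Only Gains Are Discounted

Claude

*Autonomous unpublished manuscript*

We consider a Markov decision process in which one-period utilities are aggregated along each trajectory by a nonlinear discount function $\delta$ with $\delta(0)=0$. The criterion is the expected upper limit of the finite horizon utilities. The model satisfies standard semicontinuity conditions, with sup-compactness of the one-period utility in place of compact action sets. For a one-period utility bounded from above, we obtain a nonrandomized Borel persistently optimal policy whenever $\delta$ is continuous and nondecreasing and $r-\delta(r)$ increases strictly to infinity on $[0,\infty)$. No contraction is required for losses. Among discount functions that do not vanish identically on $[0,\infty)$, these conditions are also necessary for existence in all such models. Utilities unbounded from above are treated as well, with a sharp growth condition when $\delta$ is concave on $[0,\infty)$.

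*Key words:* stochastic dynamic programming; persistently optimal policies; variable discounting; recursive utility; unbounded returns

*MSC subject classification:* Primary: 90C40; secondary: 90C39, 91B62

## 1. Introduction.

A stream $a=(a_0,a_1,\dots)$ of one-period utilities is most often evaluated by the sum $\sum_n\beta^na_n$ with $\beta\in(0,1)$. This is the recursive utility of Koopmans [15] generated by the aggregator $\alpha+\beta r$. Jaśkiewicz, Matkowski and Nowak [12] replaced $\beta r$ by a nonlinear *discount function* $\delta(r)$ and maximized the expectation of

$$a_0+\delta\bigl(a_1+\delta(a_2+\cdots)\bigr) \tag{1}$$

in a Markov decision process. Their main result [12, Theorem 2] provides a nonrandomized Borel policy that is *persistently optimal*, that is, optimal after every finite history. Besides semicontinuity of the data, it requires compact action sets and a one-period utility bounded from above. It also requires $\delta$ to be continuous and increasing, with $\delta(0)=0$, $\delta(-\infty)=-\infty$ and

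$$|\delta(s)-\delta(r)|\le\gamma(|s-r|)\quad\text{for all real } r,s, \tag{2}$$

where $\gamma$ is continuous and increasing, and $\gamma(z)<z$ for $z>0$.

Condition (2) treats gains and losses alike. It excludes a decision maker who does not discount future losses, or who weighs them more heavily than present ones, although such preferences are observed; see Loewenstein [17].

Nonlinear discounting with unbounded utilities was later studied by Jaśkiewicz et al. [13] for deterministic models. Bäuerle et al. [2] studied it for a different criterion, in which expectation and discounting alternate, keeping (2) and allowing geometric growth. Sufficient conditions for more general aggregators are given by Streufert [22], Bich et al. [4], Bloise et al. [5], and Montrucchio and Privileggi [19]. Peng et al. [20] allow discount factors above one under a long-run contraction condition. Kertz and Nachman [14] obtained persistently optimal policies for weakly continuous transitions and a general utility of the trajectory, whose regularity is then a hypothesis. For additive utilities, noncompact action sets were treated by Balder [1], Feinberg et al. [10], and Feinberg and Kasyanov [9], and returns unbounded from above by Dufour and Genadot [8]. To our knowledge, it has remained open which discount functions support the conclusion of [12].

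In this paper we answer that question and relax the other two restrictions as well. We read (1) as the upper limit of its finite truncations, which agrees with [12] under (2). Compactness of the action sets is replaced throughout by sup-compactness of the one-period utility.

- Theorem 1 gives a persistently optimal policy for every continuous nondecreasing $\delta$, under two uniformity conditions on gains.
- Theorem 2 concerns one-period utilities bounded from above. For continuous nondecreasing $\delta$, it suffices that $r-\delta(r)$ increase strictly to infinity on $[0,\infty)$. Losses may be magnified at any rate. Unless $\delta\equiv0$ on $[0,\infty)$, each of these requirements is necessary, and no other evaluation between the lower and upper limits will do.
- Theorem 3 concerns unbounded utilities and $\delta$ concave on $[0,\infty)$. It gives a sharp growth condition, which may permit doubly exponential growth.

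The main observation is that the supremum of the truncations of (1) obeys a recursion reflected at zero, which involves $\delta$ only on $[0,\infty)$. It is a nonlinear version of the queueing recursion of Lindley [16] and Loynes [18]. The upper limit is therefore controlled even when the truncations oscillate and Koopmans' equation has many solutions. The purely deterministic estimates are collected in §6.

## 2. Preliminaries.

Write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $\underline{\mathbb R}=[-\infty,\infty)$, the last with the order topology. Put $r\wedge s=\min\{r,s\}$ and $r^+=\max\{r,0\}$. The $n$-fold composition of a map $\varphi$ is $\varphi^{(n)}$.

We call a function $f$ from a nonempty metric space to $\underline{\mathbb R}$ *peaked* if each set $\{f\ge t\}$, $t\in\mathbb R$, is either compact or the whole space.

**Lemma 1.** (a) *A peaked function is upper semicontinuous and attains its supremum.*

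(b) *If the $f_k$ are peaked and $f_k\downarrow f$, then $f$ is peaked and $\max f_k\downarrow\max f$.*

(c) *If the $f_k$ are peaked and $f_k\le f\le f_k+\varepsilon_k$ with $\varepsilon_k\to0$, then $f$ is peaked.*

(d) *Let $Y$ and $A$ be Borel spaces, and let $E\subset Y\times A$ be Borel with nonempty $\sigma$-compact sections $E_y$. If $f\colon E\to\underline{\mathbb R}$ is Borel and each $f(y,\cdot)$ is peaked on $E_y$, then $\max f(y,\cdot)$ is Borel in $y$ and is attained by a Borel selector.*

*Proof.* (a) The level sets are closed. If $f$ is not constant, those with $\inf f<t<\sup f$ are nonempty, compact and nested. Their intersection consists of maximizers.

(b) We have $\{f\ge t\}=\bigcap_k\{f_k\ge t\}$. For $t<\lim_k\max f_k$, the sets on the right are nonempty and nested, so they have a common point.

(c) Here $\{f\ge t\}=\bigcap_k\{f_k\ge t-\varepsilon_k\}$.

(d) By Corollary 1 in Brown and Purves [6], a real Borel function that is lower semicontinuous on the $\sigma$-compact sections of a Borel set has a Borel selector of minimizers on the set where the minimum is attained. Apply this to $-\arctan f$. □

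## 3. The dynamic programming model.

The model consists of the following data:

(i) Borel spaces $X$ of *states* and $A$ of *actions*;

(ii) a Borel set $D\subset X\times A$, whose nonempty sections $A(x)$ contain the feasible actions;

(iii) a Borel *transition probability* $q$ from $D$ to $X$;

(iv) a Borel *one-period utility* $u\colon D\to\underline{\mathbb R}$;

(v) a Borel *discount function* $\delta\colon\underline{\mathbb R}\to\underline{\mathbb R}$, finite on $\mathbb R$, with $\delta(0)=0$.

Let $H_m=D^m\times X$ be the set of histories $h_m=(x_0,c_0,\dots,x_m)$, and let $H=D^{\mathbb N_0}$. A *policy* $\pi=\{\pi_m\}$ is a sequence of universally measurable transition probabilities from $H_m$ to $A$ with $\pi_m(A(x_m)\mid h_m)=1$. A policy and a history $h_m$ determine a probability $P^\pi_{h_m}$ on $H$, with expectation $E^\pi_{h_m}$; see Bertsekas and Shreve [3]. Suprema over $\pi$ are taken over all policies.

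Put $g(r)=r-\delta(r)$. Our assumptions on the discount function are as follows.

**(B1)** $\delta$ is continuous and nondecreasing on $\underline{\mathbb R}$.

**(B2)** $g$ is strictly increasing on $[0,\infty)$, and $g(r)\to\infty$ as $r\to\infty$.

The assumptions of [12] imply both, because (2) gives $g(r+z)-g(r)\ge z-\gamma(z)>0$ for all real $r$ and $z>0$.

A *stream* is a sequence $a=(a_n)_{n\ge0}$ in $\underline{\mathbb R}$. Define

$$T_\alpha(r)=\alpha+\delta(r),\qquad w_{j,n}=T_{a_j}\circ\cdots\circ T_{a_{n-1}}\quad(j\le n),$$

where $w_{j,j}$ is the identity. The finite and infinite horizon utilities are

$$U_n(a)=w_{0,n+1}(0),\qquad U(a)=\limsup_{n\to\infty}U_n(a).$$

Let $w^N_{j,n}$ be the maps associated with the capped stream $a\wedge N$, and put

$$Z_j=\sup_{n\ge j}w_{j,n}(0),\qquad Z_j^N=\max_{j\le n\le N}w^N_{j,n}(0)\quad(N\ge j).$$

Thus $Z_j\in[0,\infty]$ is the gain available from period $j$ to someone who knows the stream and may end it at will. Clearly $a_j\le Z_j$.

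**Lemma 2.** *Assume* (B1). *Each $Z_j^N$ is a bounded function of the stream, and $Z_j^N\uparrow Z_j$ as $N\to\infty$. Moreover, $Z_N^N=0$ and*

$$Z_j^N=\bigl(a_j\wedge N+\delta(Z^N_{j+1})\bigr)^+\quad(j<N). \tag{3}$$

*If $Z_k<\infty$, then*

$$\sup_{n\ge k}w_{0,n}(0)=w_{0,k}(Z_k),\qquad\text{and}\qquad Z_{k-1}=\bigl(a_{k-1}+\delta(Z_k)\bigr)^+\ \text{ for } k\ge1. \tag{4}$$

*Proof.* We have $w^N_{j,n}(0)\le w^{N+1}_{j,n}(0)\le w_{j,n}(0)$, with equalities for large $N$. Boundedness follows by comparison with the constant stream $N$. For (3) and (4), write $w_{j,n}=w_{j,k}\circ w_{k,n}$. A continuous nondecreasing map commutes with the supremum of a set that is bounded from above. □

Every function of streams is regarded as a function on $H$ by substituting $u_n=u(x_n,c_n)$ for $a_n$. Let $\mathcal F$ be the class of Borel functions $F\colon H\to[-\infty,\infty]$ such that $\sup_\pi E^\pi_{h_m}F^+<\infty$ for every history $h_m$. For $F\in\mathcal F$, put

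$$V_m^F(h_m)=\sup_\pi E^\pi_{h_m}F.$$

Let $Q_m^F(h_m,c)$ be the same supremum over the policies that choose $c\in A(x_m)$ at $h_m$. Conditioning on the first action gives $V_m^F=\sup_cQ_m^F(\cdot,c)$.

## 4. Main results.

**Definition 1.** A policy $\pi$ is *persistently optimal for* $F\in\mathcal F$ if $E^\pi_{h_m}F=V^F_m(h_m)$ for all $m\in\mathbb N_0$ and $h_m\in H_m$. When $F$ is not mentioned, $F=U$.

### 4.1. Conditions on the model.

We use either of the following sets of conditions. Both are of the kind used in [1, 9, 10].

**Conditions (S\*):** Each $A(x)$ is $\sigma$-compact, and

(S1) $q(B\mid x,\cdot)$ is continuous on $A(x)$ for each $x\in X$ and each Borel set $B\subset X$;

(S2) $\{c\in A(x):u(x,c)\ge t\}$ is compact for all $x\in X$ and $t\in\mathbb R$.

**Conditions (W\*):** Each $A(x)$ is $\sigma$-compact, and

(W1) $q$ is weakly continuous on $D$;

(W2) $\{(x,c)\in D:x\in K,\ u(x,c)\ge t\}$ is compact for all compact $K\subset X$ and $t\in\mathbb R$.

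Conditions (S) of [12] consist of (S1), compactness of $A(x)$, and upper semicontinuity of $u(x,\cdot)$. Conditions (W) of [12] consist of (W1), upper semicontinuity of $u$, and upper semicontinuity of the compact-valued mapping $x\mapsto A(x)$. They imply (S\*) and (W\*), respectively.

Note that (S2) makes $u(x,\cdot)$ upper semicontinuous, and (W2) makes $u$ upper semicontinuous on $D$. Under (S1), the integral $\int\phi\,dq(\cdot\mid x,c)$ is continuous in $c$ for bounded Borel $\phi$. Under (W1), it is upper semicontinuous on $D$ for bounded upper semicontinuous $\phi$; see [3, Proposition 7.31].

The next conditions replace both the contraction assumption and the upper bound on $u$.

**Conditions (G):**

(G1) For every history $h_m$, $\ \lim_{M\to\infty}\sup_\pi E^\pi_{h_m}(U-M)^+=0$.

(G2) For all $x\in X$, $j\in\mathbb N_0$ and $\eta>0$, $\ \lim_{N\to\infty}\sup_\pi P^\pi_x(Z_j>Z_j^N+\eta)=0$.

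### 4.2. Existence of persistently optimal policies.

Throughout this subsection, (S\*) or (W\*) holds. Call $F\in\mathcal F$ *regular* if it has the following two properties.

(R1) Each $Q^F_m$ is Borel, and each $Q_m^F(h_m,\cdot)$ is peaked on $A(x_m)$.

(R2) For every nonrandomized Borel policy $\pi$ and every $h_m$, we have $E^\pi_{h_m}(V_n^F)^+<\infty$ for $n>m$, and
$$\limsup_{n\to\infty}E^\pi_{h_m}V^F_n\le E^\pi_{h_m}F.$$

By Lemma 1(d), (R1) makes each $V_n^F$ Borel. Property (R2) says that policies are equalizing in the sense of Dubins and Savage [7]. The next lemma is their classical argument; see also [14].

**Lemma 3.** *If $F$ is regular, then some nonrandomized Borel policy is persistently optimal for $F$, and*

$$Q_m^F(h_m,c)=\int_XV^F_{m+1}(h_m,c,y)\,q(dy\mid x_m,c). \tag{5}$$

*Proof.* The integral is well defined by (R2), and conditioning on $x_{m+1}$ gives "$\le$" in (5). Let $\hat\pi_m$ be a Borel maximizer of $Q^F_m$. Iterating the inequality, we get $V^F_m(h_m)\le E^{\hat\pi}_{h_m}V^F_n$ for $n>m$. By (R2), $\hat\pi$ is persistently optimal. Choosing $c$ and then following $\hat\pi$ gives equality in (5). □

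We now show that regularity survives two kinds of limits. Monotone approximation is used for a similar purpose by Schäl [21] and in [12].

**Lemma 4.** *If the $F_k$ are regular, $F_1$ is bounded from above, and $F_k\downarrow F$, then $F$ is regular.*

*Proof.* Put $\bar Q_m=\lim_kQ_m^{F_k}$ and $\bar V_m=\lim_kV_m^{F_k}$. By Lemma 1(b), $\bar Q_m$ is Borel and peaked in $c$, and $\bar V_m=\max_c\bar Q_m$. By monotone convergence, $\bar Q_m$ and $\bar V_{m+1}$ satisfy (5). For every nonrandomized Borel $\pi$,

$$\limsup_nE^\pi_{h_m}\bar V_n\le\inf_k\limsup_nE^\pi_{h_m}V_n^{F_k}\le\inf_kE^\pi_{h_m}F_k=E^\pi_{h_m}F. \tag{6}$$

Let $\hat\pi_m$ be a Borel maximizer of $\bar Q_m$. Then $\bar V_m(h_m)=E^{\hat\pi}_{h_m}\bar V_n$ for $n>m$, so (6) gives $\bar V_m(h_m)\le E^{\hat\pi}_{h_m}F$. Choosing $c$ and then following $\hat\pi$, we obtain $\bar Q_m\le Q_m^F$. The reverse inequality holds because $F\le F_k$. Hence $\bar Q_m=Q_m^F$ and $\bar V_m=V_m^F$, and (6) is (R2). □

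**Lemma 5.** *Let $F=F_k+\Delta_k$ for each $k$, where $F_k$ is regular and $\Delta_k\ge0$ is Borel. Suppose that, for every $h_m$, the numbers $e_k(h_m)=\sup_\pi E^\pi_{h_m}\Delta_k$ are finite and tend to zero. Then $F$ is regular.*

*Proof.* Clearly $F\in\mathcal F$ and $Q_m^{F_k}\le Q_m^F\le Q_m^{F_k}+e_k$. Thus $Q_m^F=\lim_kQ_m^{F_k}$ and $V_m^F=\lim_kV_m^{F_k}$, and Lemma 1(c) gives (R1).

Fix $k$, $h_m$, $n>m$ and a nonrandomized Borel $\pi$. Let $\sigma^j$ be a nonrandomized Borel policy that is persistently optimal for $F_j$, and put $Y_j(h_n)=E^{\sigma^j}_{h_n}\Delta_k$. Since $F_j\le F_k+\Delta_k$, we have $V_n^{F_j}\le V_n^{F_k}+Y_j$. Therefore

$$V_n^F\le V_n^{F_k}+\liminf_jY_j.$$

Now $E^\pi_{h_m}Y_j$ is the expectation of $\Delta_k$ under the policy that switches from $\pi$ to $\sigma^j$ in period $n$. It is thus at most $e_k(h_m)$. By Fatou's lemma, $(V_n^F)^+$ is integrable and

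$$E^\pi_{h_m}V_n^F\le E^\pi_{h_m}V_n^{F_k}+e_k(h_m).$$

Consequently, $\limsup_nE^\pi_{h_m}V_n^F\le E^\pi_{h_m}F+e_k(h_m)$. Let $k\to\infty$. □

**Lemma 6.** *Let $f\colon\underline{\mathbb R}^N\to\mathbb R$ be bounded, continuous and nondecreasing, with $f(a)=f(a\wedge N)$. Suppose that, whenever some coordinate equals $-\infty$, the value of $f$ does not depend on the later coordinates. Then $F=f(u_0,\dots,u_{N-1})$ is regular.*

*Proof.* Put $v_N(a,x)=f(a)$. For $m<N$ and $a\in\underline{\mathbb R}^m$, put

$$J_m(a,x,c)=\int_Xv_{m+1}(a,u(x,c),y)\,q(dy\mid x,c),\qquad v_m(a,x)=\sup_{c\in A(x)}J_m(a,x,c).$$

We show by backward induction that $v_m$ is bounded and Borel, nondecreasing in $a$, and continuous along decreasing sequences of $a$. Under (W\*), we also show that it is upper semicontinuous in $x$.

Assume these properties for $m+1$. Then $J_m$ is Borel. Fix $a$, and let $(x_i,c_i)\to(x,c)$ in $D$, with $x_i=x$ in the case of (S\*). If $t>u(x,c)$, then $u(x_i,c_i)\le t$ for large $i$. Hence

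$$\limsup_iJ_m(a,x_i,c_i)\le\int_Xv_{m+1}(a,t,y)\,q(dy\mid x,c).$$

Letting $t\downarrow u(x,c)$, we see that $J_m(a,\cdot,\cdot)$ is upper semicontinuous in $c$ under (S\*), and on $D$ under (W\*).

Put $b=f(a,-\infty,\dots,-\infty)$. By monotonicity,

$$b\le J_m(a,x,c)\le f(a,u(x,c),N,\dots,N),$$

and the right-hand side tends to $b$ as $u(x,c)\to-\infty$. So $\{J_m(a,\cdot,\cdot)\ge t\}$ equals $D$ if $t\le b$. If $t>b$, it is contained in $\{u\ge t'\}$ for some real $t'$. It follows that $J_m(a,x,\cdot)$ is peaked.

By Lemma 1(d), $v_m$ is Borel. Continuity along decreasing sequences follows from monotone convergence and Lemma 1(b). Under (W\*), for $t>b$ and compact $K$, the set $K\cap\{v_m(a,\cdot)\ge t\}$ is the projection of a compact set. Hence $v_m(a,\cdot)$ is upper semicontinuous. This completes the induction.

For $m<N$, successive conditioning gives $Q_m^F(h_m,c)\le J_m(u_0,\dots,u_{m-1},x_m,c)$. Borel maximizers of the later $J_i$ attain this bound. For $m\ge N$ we have $Q_m^F=V_m^F=F$. Both (R1) and (R2) follow. □

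We can now prove the first main result.

**Theorem 1.** *Assume* (B1), (G), *and either* (S\*) *or* (W\*). *Then there exists a nonrandomized Borel persistently optimal policy. The value functions $V_m=V_m^U$ are Borel and satisfy*

$$V_m(h_m)=\max_{c\in A(x_m)}\int_XV_{m+1}(h_m,c,y)\,q(dy\mid x_m,c).$$

*Proof.* By Lemma 3, it suffices to show that $U$ is regular. Fix $k,M\in\mathbb N$ and put $\psi(t)=\max\{-k,t\wedge M\}$. Define

$$F_{k,M}=\psi\Bigl(\sup_{n\ge k}w_{0,n}(0)\Bigr),\qquad F^N=\psi\Bigl(\max_{k\le n\le N}w^N_{0,n}(0)\Bigr)\quad(N\ge k).$$

Each $F^N$ is regular by Lemma 6, and $0\le F_{k,M}-F^N\le k+M$. We claim that, for every $h_m$,

$$\lim_{N\to\infty}\sup_\pi E^\pi_{h_m}(F_{k,M}-F^N)=0. \tag{7}$$

First, (G2) holds also under $P^\pi_{h_m}$, for every index $i\ge m$. Indeed, the process from period $m$ is a process started at $x_m$ under a shifted policy. Moreover, $Z_i$ equals $Z_{i-m}$ of the shifted stream, and $Z_i^N$ is at least $Z_{i-m}^{N-m}$ of that stream.

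Let $j=\max\{k,m\}$ and $\varepsilon>0$. Since each $Z_i^N$ is bounded, (G2) provides a real $K\ge\max\{0,u_0,\dots,u_{m-1}\}$ such that the event

$$\Omega=\{Z_i\le K\text{ for }m\le i\le j\}$$

has probability at least $1-\varepsilon$ under every $P^\pi_{h_m}$. On $\Omega$ we have $u_0,\dots,u_{j-1}\le K$. The function

$$\Phi(a_0,\dots,a_{j-1},z)=\psi\bigl(\max\{w_{0,k}(0),\dots,w_{0,j}(0),w_{0,j}(z)\}\bigr)$$

is continuous on the compact set $[-\infty,K]^j\times[0,K]$. So there is $\eta>0$ such that changing $z$ by at most $\eta$ changes $\Phi$ on this set by at most $\varepsilon$. For $N\ge\max\{j,K\}$, Lemma 2 shows that on $\Omega$

$$F_{k,M}=\Phi(u_0,\dots,u_{j-1},Z_j),\qquad F^N=\Phi(u_0,\dots,u_{j-1},Z_j^N).$$

For large $N$ we also have $P^\pi_{h_m}(Z_j>Z_j^N+\eta)\le\varepsilon$ for all $\pi$. The supremum in (7) is then at most $\varepsilon+2\varepsilon(k+M)$, which proves (7).

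By Lemma 5, $F_{k,M}$ is regular. As $k\to\infty$, $F_{k,M}\downarrow U\wedge M$, so $U\wedge M$ is regular by Lemma 4. Finally, $U=U\wedge M+(U-M)^+$. By (G1), $\sup_\pi E^\pi_{h_m}(U-M)^+$ is finite for large $M$, hence for all $M$, and it tends to zero. A second application of Lemma 5 shows that $U$ is regular. □

### 4.3. The admissible discount functions.

In this subsection, $\tilde U$ is any Borel function of streams such that

$$\liminf_nU_n\le\tilde U\le U.$$

Call a stream *terminating* if all but finitely many of its entries are zero. On such a stream $U_n$ is eventually constant, so $\tilde U=U$. The next lemma makes no assumption on the discount function.

**Lemma 7.** *Let $s\in\mathbb R$, and let $a$ be a stream with $\tilde U(a)<s$. Let $b^1,b^2,\dots$ be terminating streams with $U(b^k)\ge s$ and $\limsup_kb^k_n\le a_n$ for each $n$. Then there is a deterministic model satisfying* (W), *with countable $X$ and $A$, and a state $x_*$ at which $\sup_\pi E^\pi_{x_*}\tilde U=s$ is not attained. Every stream generated from $x_*$ is dominated by $a$ or by some $b^k$, and every value of $u$ occurs in such a stream.*

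*Proof.* Let $A=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$, and put $b^\infty=a$. Let $X=\{x_*\}\cup(A\times\mathbb N)$, with $x_*$ isolated. At $x_*$ every action $k\in A$ is feasible and leads to $(k,1)$. At $(k,n)$ only the action $\infty$ is feasible. It pays $b^k_n$ and leads to $(k,n+1)$. Finally, put

$$u(x_*,\infty)=a_0,\qquad u(x_*,k)=b_0^k-\bigl(U(b^k)-s\bigr)-1/k\quad(k\in\mathbb N).$$

The transition is continuous and $u$ is upper semicontinuous, so (W) holds. Action $k\in\mathbb N$ yields the utility $s-1/k$, and action $\infty$ yields $\tilde U(a)<s$. No mixture of these attains $s$. □

**Theorem 2.** (a) *Assume* (B1), (B2), *and either* (S\*) *or* (W\*). *If $u$ is bounded from above, then there exists a nonrandomized Borel persistently optimal policy.*

(b) *Let $\delta$ be a discount function that does not vanish identically on $[0,\infty)$. Suppose that* (B1) *fails, or* (B2) *fails, or $\tilde U\ne U$ on some stream bounded from above. Then there is a model satisfying* (W), *with countable $X$ and $A$ and with $u$ bounded from above, in which $\sup_\pi E^\pi_x\tilde U$ is finite and not attained for some $x$.*

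*Proof.* (a) By Proposition 1 in §6, $U$ is bounded from above, and $Z_j^N\to Z_j$ uniformly on $H$. Hence (G) holds and Theorem 1 applies.

(b) Suppose that no such model exists. Then the hypotheses of Lemma 7 cannot be met by streams with a common upper bound. We derive the three properties in five steps.

*Step 1: $\delta$ is nondecreasing and right-continuous on $\underline{\mathbb R}$.* Let $\limsup_kt_k\le t$ in $\underline{\mathbb R}$. The streams $b^k=(0,t_k,0,0,\dots)$ and $a=(0,t,0,0,\dots)$ have utilities $\delta(t_k)$ and $\delta(t)$. Applying Lemma 7 to subsequences, we get $\limsup_k\delta(t_k)\le\delta(t)$. This gives both assertions.

*Step 2: $g$ is strictly increasing on $[0,\infty)$.* Otherwise $g(s)\le g(r)$ for some $0\le r<s$. We may assume that $g(r)\ge0$, since otherwise $r$ can be replaced by $0$. For $\alpha=g(r)$ we have $T_\alpha(r)=r$ and $T_\alpha(s)\ge s$. Thus $a=(\alpha,\alpha,\dots)$ satisfies $\tilde U(a)\le r$. On the other hand, the stream $b^k=(\alpha,\dots,\alpha,s,0,0,\dots)$, with $k$ entries $\alpha$, has utility $T_\alpha^{(k)}(s)\ge s$. This contradicts Lemma 7.

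*Step 3: $\delta$ is left-continuous.* By Steps 1 and 2, $\delta$ is continuous on $[0,\infty)$. Choose a positive value that it takes there, and let $t>0$ be the first point where this value is taken. Then

$$\delta(r)<\delta(t)\quad\text{for all }r<t. \tag{8}$$

Put $\alpha=g(t)$. Then $T_\alpha(t)=t$, and $T_\alpha^{(n)}(0)<t$ for all $n$ by (8). For $z\in\mathbb R$, consider

$$a=(0,\,z-\delta(t),\,\alpha,\alpha,\dots),\qquad b^k=(0,\,z-\delta(t),\,\underbrace{\alpha,\dots,\alpha}_{k},\,t,0,0,\dots).$$

Then $U(b^k)=\delta(z)$, whereas (8) gives $\tilde U(a)\le\delta(z-)$. By Lemma 7, $\delta(z-)=\delta(z)$. This proves (B1).

*Step 4: $g$ is unbounded on $[0,\infty)$.* Suppose that $g\le l$ there. Then $T_{l+1}(r)\ge r+1$ for $r\ge0$. Hence $y_k=\delta(T_{l+1}^{(k)}(0))\ge k-l$ tends to infinity.

Take the discrete state space $\{x_*\}\cup\mathbb N_0$. State $0$ is absorbing and pays $0$. State $k\ge1$ pays $l+1$ and leads to $k-1$. At $x_*$ the actions are $k\in\mathbb N\cup\{\infty\}$, and all of them pay $0$. Action $k\in\mathbb N$ leads to state $k$ with probability

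$$p_k=\frac{1-1/k}{\max\{1,y_k\}},$$

and to state $0$ otherwise. Action $\infty$ leads to state $0$. Since $p_k\to0$, (W) holds. Action $k$ has the expected utility $(1-1/k)(y_k\wedge1)$, and action $\infty$ yields $0$. So the supremum $1$ is not attained, a contradiction. This proves (B2).

*Step 5: $\tilde U=U$.* Let $a$ be bounded from above, and suppose that $\tilde U(a)<s<U(a)$. Choose $n_k\to\infty$ with $U_{n_k}(a)\ge s$. The streams $b^k=(a_0,\dots,a_{n_k},0,0,\dots)$ contradict Lemma 7. □

In [12], the utility (1) is an actual limit. Theorem 2 and Proposition 2 in §6 settle that formulation too.

**Corollary 1.** *Let $\delta$ be a discount function that does not vanish identically on $[0,\infty)$. The following statements are equivalent.*

(a) *The limit of $U_n$ exists in $\underline{\mathbb R}$ on every stream bounded from above, and every model with $u$ bounded from above that satisfies* (S) *or* (W) *has a persistently optimal policy.*

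(b) *Conditions* (B1) *and* (B2) *hold, and $\delta(s)-\delta(r)\le s-r$ for all real $r<s$.*

### 4.4. Utilities unbounded from above.

Assume (B1). For a sequence $\ell=(l_n)$ of nonnegative real numbers, put

$$\tau_n=U(\underbrace{0,\dots,0}_{n},l_n,l_{n+1},\dots).$$

We call $\ell$ *negligible* if $\tau_n\to0$. If $\delta(r)=\beta r$ on $[0,\infty)$, this means that $\sum_n\beta^nl_n<\infty$. For nonlinear $\delta$, it can be strictly stronger than $U(\ell)<\infty$; see Example 2.

**Theorem 3.** *Assume* (B1), *and let $\delta$ be concave on $[0,\infty)$.*

(a) *Assume* (S\*) *or* (W\*). *Suppose that for each $x$ there is a negligible sequence $\ell$ with $E^\pi_xu_n^+\le l_n$ for all $\pi$ and $n$. Suppose also that either $\delta(r)/r\to0$ as $r\to\infty$, or*

$$\lim_{N\to\infty}\sup_\pi E^\pi_x(u_n-N)^+=0\quad\text{for all }x\text{ and }n. \tag{9}$$

*Then there exists a nonrandomized Borel persistently optimal policy.*

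(b) *If $\ell$ is not negligible, there is a deterministic model satisfying* (W) *and a state $x$ such that $u_n\le l_n$ for all $n$ along every path from $x$, and no policy is optimal at $x$.*

*Proof.* (a) We verify (G). Fix $x$ and the corresponding $\ell$. Put $L_n=Z_n(\ell)$ and $\delta(\infty)=\sup\delta$. Then $L_n=l_n+\delta(L_{n+1})$ and $\tau_n=\delta^{(n)}(L_n)$.

All $L_n$ are finite. This is clear if $\delta$ is bounded from above. Otherwise it follows from the finiteness of $\tau_n$ for large $n$. Moreover,

$$\lim_{n\to\infty}\delta^{(n-j)}(L_n)=0\quad\text{for each }j. \tag{10}$$

Indeed, by concavity, $\delta$ is either identically zero or strictly positive on $(0,\infty)$. In the second case, (10) follows from $\delta^{(j)}(\delta^{(n-j)}(L_n))=\tau_n\to0$.

By (3) and Jensen's inequality, $E^\pi_xZ_n^N\le l_n+\delta(E^\pi_xZ^N_{n+1})$. Backward induction gives $E^\pi_xZ_n^N\le L_n$, and hence $E^\pi_xZ_n\le L_n$. Put $Y_j^N=Z_j-Z_j^N$. Concavity gives $\delta(s)-\delta(r)\le\delta(s-r)$ for $0\le r\le s$. So (3) and (4) imply, almost surely,

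$$0\le Y_j^N\le(u_j-N)^++\delta(Y^N_{j+1})\quad(j<N). \tag{11}$$

Let $j<n\le N$. If $u_j,\dots,u_{n-1}\le N$, then $Y_j^N\le\delta^{(n-j)}(Z_n)$ by (11). The inequalities of Markov and Jensen now give

$$P^\pi_x(Y_j^N>\eta)\le\frac{l_j+\dots+l_{n-1}}{N}+\frac{\delta^{(n-j)}(L_n)}{\eta}.$$

Letting $N\to\infty$ and then $n\to\infty$, we obtain (G2) from (10).

Next we show that

$$\lim_{M\to\infty}\sup_\pi E^\pi_x(Z_0-M)^+=0. \tag{12}$$

If $\delta(r)/r\to0$, then for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\delta(r)\le C_\varepsilon+\varepsilon r$ on $[0,\infty)$. Since $u_0\le l_0$, we get $E^\pi_x(Z_0-l_0-C_\varepsilon)^+\le\varepsilon L_1$, and (12) follows.

If (9) holds, put $y_j=\limsup_N\sup_\pi E^\pi_xY_j^N$. Then $y_j\le L_j$, and $y_j\le\delta(y_{j+1})$ by (11) and Jensen's inequality. Thus $y_0\le\tau_n$ for every $n$, so $y_0=0$. Since each $Z_0^N$ is bounded, (12) follows again.

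Finally, $\delta(r)\le\delta(1)(1+r^+)$ for all $r$. Given $h_m$, there is therefore a constant $C>0$ with $U\le w_{0,m}(Z_m)\le C(1+Z_m)$ almost surely. Applying (12) at the state $x_m$, we obtain (G1).

(b) The sequence $\tau_n$ is nonincreasing, so $\tau_n>s$ for all $n$ and some $s>0$. For each $k$, choose $n_k$ so that $b^k=(0,\dots,0,l_k,\dots,l_{n_k},0,0,\dots)$ has utility at least $s$. Apply Lemma 7 with $\tilde U=U$ and the zero stream $a$. □

**Remark 1.** Theorem 2(a) contains Theorem 2 of [12]. Under its assumptions, Proposition 1 represents $U$ as a decreasing limit of finite horizon utilities. Under (W), this shows that $U$ is upper semicontinuous on $H$, which opens a second route through Kertz and Nachman [14]. That route does not cover (S), noncompact action sets, or utilities unbounded from above.

**Remark 2.** For nondecreasing $\delta$, the obstruction in Step 2 already occurs with two actions and a countable discrete state space, and hence under (S). At stage $k=1,2,\dots$, the decision maker receives $\alpha$ and either continues or stops. After stopping, he receives $s$ with probability $p_k$ and $r$ otherwise, and then zeros. We can choose $p_k$ so that the expected utility of stopping at stage $k$ is $s-(s-r)/k$. Never stopping yields at most $r$, so no policy is optimal.

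## 5. Examples.

The two models below modify those of [12] so that the assumptions made there fail.

**Example 1 (An inventory model with loss magnification).** Let $X=A=A(x)=[0,\infty)$, so that orders are not capped. The stock evolves according to

$$x_{n+1}=(x_n-\xi_n)^++c_n,$$

where the demands $\xi_n\ge0$ are i.i.d. with finite mean. Let $u(x,c)=\rho\,E(x\wedge\xi_0)-z(c)$, where $\rho>0$ is the price and the cost $z\ge0$ is continuous and tends to infinity. Then $u$ is bounded from above and (W\*) holds. Take

$$\delta(r)=\beta r\quad(r\ge0),\qquad\delta(r)=\lambda r\quad(r<0),$$

with $0<\beta<1$ and $\lambda>0$. Theorem 2(a) gives a persistently optimal policy for every $\lambda$, whereas (2) requires $\lambda<1$.

For $\lambda>1$, no contraction argument for Koopmans' equation $r_n=a_n+\delta(r_{n+1})$ is available in general. Let $\beta=1/2$, $\lambda=2$ and $a=(2,-1,2,-1,\dots)$. Then $U_n(a)$ alternates between $2$ and $0$. Moreover, $r_{2n}=t$, $r_{2n+1}=t/2-1$ is a bounded solution for every $t\in[0,2]$.

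Condition (B2) is weaker than (2) on gains as well. It holds for $\delta(r)=r-\log(1+r)$, $r\ge0$, although $\delta(r+1)-\delta(r)\to1$.

**Example 2 (A growth model with increasing returns).** Let $\delta$ satisfy (B1), with $\delta(r)=(1+r)^p-1$ for $r\ge0$, where $0<p<1$. In the notation of Theorem 3, $\log(1+\tau_n)=p^n\log(1+L_n)$. Iterating the inequality

$$1+T_{l_n}(r)\le2\max\{1+l_n,(1+r)^p\}\quad(r\ge0),$$

we find that

$$p^n\log(1+l_n)\le\log(1+\tau_n)\le\frac{p^n\log2}{1-p}+\sup_{i\ge n}p^i\log(1+l_i).$$

Hence $\ell$ is negligible if and only if $p^n\log(1+l_n)\to0$. On the other hand, $U(\ell)<\infty$ if and only if this sequence is bounded, as in the theorem of Herschfeld [11] on nested radicals. For $l_n=\exp(p^{-n})$, Theorem 3(b) therefore gives a model with no optimal policy, although all its streams are dominated by one stream of finite utility.

Now let $X=A=[0,\infty)$, $A(x)=[0,x]$ and

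$$x_{n+1}=\xi_n(x_n-c_n)^\theta,\qquad\theta>1,$$

with bounded nonnegative i.i.d. shocks. Let the utility of consumption be upper semicontinuous, with $u(c)\le c$. Conditions (W) hold, and $u_n\le\exp(C\theta^n)$, where $C$ depends on the initial capital. By Theorem 3(a), a persistently optimal policy exists whenever $p\theta<1$.

## 6. Basic convergence results.

Assume (B1) and (B2). Given $l>0$, let $L>0$ be the solution of $g(L)=l$, so that $T_l(L)=L$. For $\eta>0$, put

$$\kappa(\eta)=\min_{0\le r\le L}\bigl[g(r+\eta)-g(r)\bigr]>0.$$

**Proposition 1.** *Let $a_n\le l$ for all $n$. Then $Z_j\le L$, and*

$$Z_j-Z_j^N\le\eta\quad\text{whenever }N\ge l\text{ and }N-j\ge L/\kappa(\eta).$$

*Moreover, $w_{0,n}(L)\downarrow U(a)$ and $U(a)=a_0+\delta(U(a_1,a_2,\dots))$. In particular, $U(a)\le L$.*

*Proof.* For $\alpha\le l$, the nondecreasing map $S_\alpha(r)=(\alpha+\delta(r))^+$ sends $[0,L]$ into itself. For $0\le r\le s\le L$,

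$$S_\alpha(s)-S_\alpha(r)\le\delta(s)-\delta(r)=(s-r)-\bigl(g(s)-g(r)\bigr).$$

Thus $S_\alpha$ never increases a distance in $[0,L]$, and it reduces every distance of at least $\eta$ by at least $\kappa(\eta)$. Put $S_{j,N}=S_{a_j}\circ\cdots\circ S_{a_{N-1}}$. It follows that

$$S_{j,N}(L)-S_{j,N}(0)\le\eta\quad\text{if }N-j\ge L/\kappa(\eta). \tag{13}$$

For $N\ge l$, (3) gives $Z_j^N=S_{j,N}(0)\le L$. Hence $Z_j\le L$, and (4) gives $Z_j=S_{j,N}(Z_N)\le S_{j,N}(L)$. The first assertion follows from (13). We also get $S_{j,N}(L)\to Z_j$ as $N\to\infty$.

Since $T_{a_n}(L)\le L$, the sequence $w_{0,n}(L)$ is nonincreasing. It dominates $w_{0,n}(0)$, so its limit is at least $U(a)$. Conversely, $T_\alpha\le S_\alpha$ gives, for each $k$,

$$\lim_nw_{0,n}(L)\le\lim_nw_{0,k}\bigl(S_{k,n}(L)\bigr)=w_{0,k}(Z_k)=\sup_{n\ge k}w_{0,n}(0).$$

Letting $k\to\infty$, we conclude that the limit equals $U(a)$. The recursion for $U$ follows from $w_{0,n}(L)=T_{a_0}(w_{1,n}(L))$ and (B1). □

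The last result determines when the upper limit is a limit.

**Proposition 2.** *Suppose that $\delta$ does not vanish identically on $[0,\infty)$. Then $U_n$ converges in $\underline{\mathbb R}$ on every stream bounded from above if and only if $\delta(s)-\delta(r)\le s-r$ for all real $r<s$.*

*Proof.* Assume the inequality, so that $g$ is nondecreasing on $\mathbb R$. Let $a\le l$, and put $r_j=U(a_j,a_{j+1},\dots)$. By Proposition 1, $r_j\le L$ and $r_j=T_{a_j}(r_{j+1})$.

If some $a_j=-\infty$, then $U_n(a)$ is eventually constant. If $r_0=-\infty$, then $U_n(a)\to-\infty$. In the remaining case every $r_j$ is real. This follows from the recursion if $\delta(-\infty)=-\infty$, and from $r_j\ge a_j+\delta(-\infty)$ otherwise.

Fix $\eta>0$, and suppose that $w_{0,N}(0)\le r_0-\eta$ for some $N$. Put $d_j=r_j-w_{j,N}(0)$ for $j\le N$. Since $d_{j-1}=\delta(r_j)-\delta(r_j-d_j)$, we have

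$$\eta\le d_0\le d_1\le\dots\le d_N=r_N\le L.$$

If $1\le j\le N$ and $r_j\ge\eta$, then

$$d_j-d_{j-1}=g(r_j)-g(r_j-d_j)\ge g(r_j)-g(r_j-\eta)\ge\kappa(\eta).$$

So at most $L/\kappa(\eta)$ indices $j\in\{1,\dots,N\}$ satisfy $r_j\ge\eta$. Since $r_N\ge\eta$, this can happen for only finitely many $N$. Hence $\liminf_nU_n(a)\ge r_0=U(a)$.

Conversely, suppose that $\delta(s)-\delta(r)=\lambda(s-r)$ for some $r<s$ and $\lambda>1$. Put $e_n=(s-r)/n$. Dividing $[r,s]$ into $n$ equal parts, we find a point $z_n$ with

$$\delta(z_n)-\delta(z_n-e_n)\ge\lambda e_n. \tag{14}$$

Take $t>0$ as in (8). Choose $n_0$ such that $e_{n_0}\le t$ and $\lambda e_{n+1}\ge e_n$ for all $n\ge n_0$. Then choose $n_1>n_0$ such that

$$e_{n_1}\le\delta(t)-\delta(t-e_{n_0}). \tag{15}$$

Let $(\rho_j)_{j\ge0}$ repeat the block $(t,z_{n_0+1},\dots,z_{n_1})$, whose length we denote by $P$. Put $a_j=\rho_j-\delta(\rho_{j+1})$. This stream is bounded, and $w_{0,n}(\rho_n)=t$ for all $n$. Taking $l$ so large that $a\le l$ and $L\ge\max_j\rho_j$, we get $U(a)\ge t$ from Proposition 1.

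Let $N$ be a multiple of $P$, and put $d_j=\rho_j-w_{j,N}(0)$. Then $d_N=t\ge e_{n_0}$ and $d_{j-1}=\delta(\rho_j)-\delta(\rho_j-d_j)$. Suppose that $j\ge P$ is a multiple of $P$ and $d_j\ge e_{n_0}$. By (15), $d_{j-1}\ge e_{n_1}$. Repeated use of (14) then gives

$$d_{j-2}\ge e_{n_1-1},\quad\dots,\quad d_{j-P}\ge e_{n_0}.$$

By induction, $d_0\ge e_{n_0}$, that is, $w_{0,N}(0)\le t-e_{n_0}$. Thus $\liminf_nU_n(a)<U(a)$. □
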